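\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Regression in unknown random design and exactly minimax Bayesian warped wavelet estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random design regression over warped Besov balls, under the ordinary $\mathbb L_2$ loss. Bayesian warped wavelet rules are known to reach the minimax rate within a logarithmic factor when the design density $g$ is known and bounded below. We construct an empirical Bayes rule which uses neither $g$ nor the parameters of the ball, and whose maximal risk is $1+o(1)$ times the minimax risk for known $g$. The result covers arbitrarily low smoothness and densities which are merely measurable and may vanish. On $B^s_{2,\infty}$ we compute the minimax risk explicitly as a functional of $g$, and we characterize the designs for which the classical rate is possible.
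\end{abstract}

\noindent{\bf Key words and phrases:} random design, warped wavelets, empirical Bayes, exact minimax constant, vanishing design density.

\noindent{\bf MSC Subject Classification} 62G08 62G20 62C12 62C20

\section{Introduction}

Consider $n$ independent copies of a pair $(X,Y)$, written as
\begin{equation}\label{model}
Y_i=f(X_i)+\eps_i,\qquad 1\le i\le n .
\end{equation}
The errors are $N(0,\sigma^2)$, with $\sigma>0$ known, and are independent of the design. The $X_i$ have a density $g$, positive almost everywhere on $[0,1]$, and a distribution function $G$. The loss is $\|\hat f-f\|_2^2=\int_0^1(\hat f-f)^2dx$.

Kerkyacharian and Picard \cite{KP} proposed to expand $f$ on the warped wavelets $\psi_{jk}(G)$, so that regularity is measured on $f\circ G^{-1}$. Pham Ngoc \cite{PN} combined this basis with Bayesian shrinkage. For $g$ known and bounded below, her Theorem 2 bounds the risk of an adaptive posterior median by $C(\log n/n)^{2s/(2s+1)}$ on $\{f\circ G^{-1}\in B^s_{2,\infty}(R)\}$.

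Other results on warped classes also concern rates. Chesneau \cite{Che} used block thresholding to remove logarithmic factors for a known design. Kulik and Raimondo \cite{KR}, following \cite{KP}, replaced $G$ by the empirical distribution function and obtained near optimal rates for $s>1/2$. Chagny \cite{Cha} treated known and unknown $G$ by model selection, with a loss weighted by $g$. Exact constants are available for unwarped classes. We mention Pinsker \cite{Pin} and Donoho and Johnstone \cite{DJ} in white noise, Efromovich \cite{Efr} for ellipsoids in random design, and above all Zhang \cite{Zha}. Zhang's empirical Bayes estimator is exactly adaptive on Besov balls in white noise, and also in model \eqref{model} for the uniform design and the Haar basis. The effect of the zeros of a known $g$ on the rates over unwarped balls was studied by Antoniadis, Pensky and Sapatinas \cite{APS}.

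Our Theorem \ref{th1} keeps the model and the loss of \cite{PN}, and improves on its conclusion in four respects.
\begin{itemize}
\item The estimator attains the minimax risk itself, constant included. For the balls of \cite{PN}, this risk is given explicitly in Corollary \ref{cor}.
\item The design is unknown, and this costs nothing to first order, even for $s\le1/2$.
\item The lower bound on $g$ is replaced by the finiteness of one negative moment. Theorems \ref{th2} and \ref{th3} show that the order of this moment cannot be lowered.
\item The same estimator handles the balls $B^s_{p,q}(R)$, $1\le p,q\le\infty$.
\end{itemize}
To our knowledge, the exact minimax risk in this problem had not been determined for non-uniform designs, even known ones.

Two difficulties arise. First, the loss becomes a weighted one after warping, so that the best amount of shrinkage varies in space. We therefore let the prior depend on the location. Second, ranks determine $G(X_i)$ only up to $n^{-1/2}$. When $s<1/2$, this error exceeds the width $n^{-1/(2s+1)}$ of the relevant wavelets, and the empirical basis is not aligned with the basis which defines the ball. We treat the missing alignment as a hyperparameter and select it from the responses. It can be described by far fewer parameters than the signal, and this is why it does not affect the constant.

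Section 2 constructs the estimator and Section 3 defines the classes. The results are stated in Section 4 and discussed in Section 5. The proofs are in the Appendix.

\section{Methodology}
\subsection{Warped bases}

Fix an integer $r\ge2$ and a compactly supported orthonormal scaling function and wavelet $\psi$, both of class $C^r$, where $\psi$ has $r$ vanishing moments. The periodized basis of $\mathbb L_2[0,1]$ consists of $\psi_{-1,0}=1$ and $\psi_{jk}$, $j\ge0$, $0\le k<2^j$. Functions on $[0,1]$ are extended periodically. We put
$$h=f\circ G^{-1}=\sum_{j,k}\beta_{jk}\psi_{jk},\qquad \omega=1/(g\circ G^{-1}),\qquad \omega(A)=\int_A\omega .$$
A change of variable gives
$$\|\hat f-f\|_2^2=\int_0^1(\hat f\circ G^{-1}-h)^2\omega,\qquad \int_0^1\omega=1,\qquad \int_0^1\omega^{1+a}=\int_0^1g^{-a}.$$
Let $I_{jk}=[k2^{-j},(k+1)2^{-j})$, and let $\mathcal D_L$ be the partition of $[0,1)$ into the intervals $I_{Lk}$.

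Order the design as $X_{(1)}<\dots<X_{(n)}$, and let $Y_{(i)}$ be the response at $X_{(i)}$. Set
$$X_{(0)}=X_{(n)}-1,\qquad \Delta_i=X_{(i)}-X_{(i-1)},\qquad \mathcal C_i=((i-1)/n,i/n].$$
For $1\le m\le n$, let $\mathcal T_m$ be the set of continuous maps $T:\mathbb R\to\mathbb R$ such that $T(0)=0$, $T(t+1)=T(t)+1$, $T$ is affine with slope in $[1/2,2]$ on each $[l/m,(l+1)/m]$, and $T(l/m)\in n^{-1}\mathbb Z$. Then $|\mathcal T_m|\le n^{m-1}$ and $\mathcal T_1=\{\mathrm{id}\}$. The number $T(i/n)$ is a candidate value for the unobserved $G(X_{(i)})$.

\subsection{Priors and estimators}

For $n\ge3$ put $J=\lfloor\log_2n\rfloor$, $\ell=\lfloor\log\log n\rfloor$ and $\Lambda=e^{\sqrt{\log n}}$. We use the known device of sample cloning (see \cite{Tsy}). With auxiliary independent $N(0,1)$ variables $Z_i$, set
$$Y'_i=Y_{(i)}+\sigma\Lambda^{-1/2}Z_i,\qquad Y''_i=Y_{(i)}-\sigma\Lambda^{1/2}Z_i .$$
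Given the design, $Y'$ and $Y''$ are independent. The empirical coefficients associated with $T$ are
$$\hat\beta^T_{jk}=\sum_{i=1}^nY'_i\int_{T(\mathcal C_i)}\psi_{jk}.$$

\subsubsection{Location dependent priors}

Let $\mathrm{Lap}_\lambda$ be the law with density $\frac\lambda2e^{-\lambda|t|}$. Enumerate as $\pi^1,\pi^2,\dots$ the priors $\mu*\mathrm{Lap}_\lambda$, where $\lambda$ is a positive integer and $\mu$ is finitely supported with rational atoms and weights. As in Johnstone and Silverman \cite{JS}, Laplace tails ensure bounded shrinkage. Let $\delta_\pi(y)$ be the posterior mean of $t\sim\pi$ given $y\sim N(t,1)$. We add the flat prior $\pi^0$, for which $\delta_{\pi^0}(y)=y$.

A hyperparameter is a list $\xi=(m,T,j_0,K,L,(\pi_{jI}))$. Here $1\le m\le n$, $T\in\mathcal T_m$, $0\le j_0\le J$, $0\le K,L\le\ell$, and $\pi_{jI}\in\{\pi^0,\dots,\pi^\ell\}$ for $|j-j_0|<K$ and $I\in\mathcal D_L$. It defines
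$$\tilde\beta_{jk}=\frac\sigma{\sqrt n}\,\delta_{jk}\Big(\frac{\sqrt n}\sigma\hat\beta^T_{jk}\Big),\qquad
\delta_{jk}(y)=\begin{cases}\delta_{\pi_{jI}}(y)&\text{if }|j-j_0|<K,\ k2^{-j}\in I,\\ \mathrm{sign}(y)\big(|y|-(j-j_0)_+\big)_+&\text{if }|j-j_0|\ge K.\end{cases}$$
The second rule is the posterior mode for a Laplace or flat prior. Thresholds which grow from a reference level go back to Delyon and Juditsky \cite{DeJ}. We then set
$$\tilde H^\xi=\sum_{j<J}\sum_k\tilde\beta_{jk}\psi_{jk},\qquad \theta^\xi_i=n\int_{\mathcal C_i}\tilde H^\xi\circ T .$$
The \emph{pilot} $\xi_0$ is given by $m=1$ and $j_0=K=L=0$.

\subsubsection{Selection of the hyperparameters}

Let $\mathcal I=\{i:n\Delta_i\le\Lambda\}$, and let $\hat\xi$ minimize the penalized hold-out criterion
\begin{equation}\label{crit}
\sum_{i\in\mathcal I}\Delta_i(Y''_i-\theta^\xi_i)^2+\frac{\sigma^2\Lambda^4m}n .
\end{equation}
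For $x\in(X_{(i-1)},X_{(i)}]$ modulo $1$, our estimator is
\begin{equation}\label{est}
\hat f(x)=\theta_i^{\hat\xi}\ \text{ if }i\in\mathcal I,\qquad \hat f(x)=\theta_i^{\xi_0}\ \text{ if }i\notin\mathcal I .
\end{equation}
Averaging $\hat f$ over the $Z_i$ removes the randomization and does not increase the risk.

\section{Functional spaces}

Throughout, $1\le p,q\le\infty$, $(1/p-1/2)_+<s<r$, $0<R<\infty$ and $0<M\le\infty$. The ball $B^s_{p,q}(R)$ is defined by
$$\|h\|_{spq}=\Big\|\big(2^{j(s+1/2-1/p)}\|(\beta_{jk})_k\|_{\ell_p}\big)_{j\ge-1}\Big\|_{\ell_q}\le R .$$
We consider
$$\F=\{f:\ f\circ G^{-1}\in B^s_{p,q}(R),\ \|f\|_\infty\le M\},\qquad \Rn=\inf_{\tilde f}\sup_{f\in\F}\E\|\tilde f-f\|_2^2 .$$
The estimators in this infimum may use $g,s,p,q,R$ and $M$. The class of \cite{PN} corresponds to $p=2$ and $q=M=\infty$.

For a law $\mu$ on $\mathbb R$, let $\bb(\mu)\in[0,1]$ be the quadratic Bayes risk for estimating $t\sim\mu$ from $y\sim N(t,1)$. Put $\bb_p(v)=\sup\{\bb(\mu):\|t\|_{\mathbb L_p(\mu)}\le v\}$. A sequence of measurable functions $v_j:[0,1]\to[0,\infty)$ is \emph{admissible} if
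$$\Big\|\big(2^{j(s+1/2)}\|v_j\|_p\big)_{j\ge0}\Big\|_{\ell_q}\le R\sqrt n/\sigma .$$
The following quantity is a spatially weighted version of the minimax Bayes risk of \cite{DJ}:
\begin{equation}\label{Vn}
V_n=\frac{\sigma^2}n\sup_{(v_j)\text{ admissible}}\ \sum_{j\ge0}2^j\int_0^1\bb_p(v_j(u))\,\omega(u)\,du .
\end{equation}

\section{Minimax performances of the procedure}
\subsection{Exact adaptation to the class and to the design}

Define
$$\vartheta=\begin{cases}\dfrac2{p(2s+1)}&\text{if }M<\infty\text{ or }s\ge1/p,\\[3mm]\dfrac2p-\dfrac{4s^2}{2s+1}&\text{otherwise.}\end{cases}$$
We write $a_n\sim b_n$ when $a_n/b_n\to1$.

\begin{theorem}\label{th1}
In model \eqref{model}, suppose that $\int_0^1g^{-a}<\infty$ for some $a>0$ with $a/(1+a)>\vartheta$. Then the estimator \eqref{est}, which depends on none of $g,s,p,q,R,M$, satisfies
$$\sup_{f\in\F}\E\|\hat f-f\|_2^2\ \sim\ \Rn\ \sim\ V_n\ \asymp\ n^{-2s/(2s+1)} .$$
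\end{theorem}

If $g$ is bounded below, the assumption reduces to $\vartheta<1$. This always holds when $p\ge2$, $M<\infty$ or $s\geq 1/p$. In the remaining case it is the condition of \cite[Theorem 4.1]{Zha} for the uniform design.

\begin{coro}\label{cor}
Let $p=2$, $q=\infty$ and $0<s<r$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $g$ is bounded below;
\item[(b)] $\int_0^1g^{-a}<\infty$ for some $a>1/(2s)$, and either $s\ge1/2$ or $M<\infty$.
\end{itemize}
Then
$$\sup_{f\in\F}\E\|\hat f-f\|_2^2\sim\Rn\sim\sum_{j\ge0}\min_{\lambda>0}\Big\{\lambda R^22^{-2js}+\frac{\sigma^22^j}n\int_0^1\big(1-\sqrt{\lambda g(x)}\big)_+^2dx\Big\}\asymp n^{-\frac{2s}{2s+1}} .$$
\end{coro}

Case (a) is the setting of \cite[Theorem 2]{PN}, without the knowledge of $g$.

\subsection{Sharpness of the condition on the design}

\begin{theorem}\label{th2}
(i) If $\int_0^1g^{-a}=\infty$ for some $a>0$ with $a/(1+a)<2/(p(2s+1))$, then $n^{2s/(2s+1)}\Rn\to\infty$.

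(ii) Let $p=2$ and $q=\infty$, and suppose that $s>1/2$ or $M<\infty$. Then $\Rn=O(n^{-2s/(2s+1)})$ if and only if
\begin{equation}\label{lor}
\int_0^\infty\p\big(g(X_1)<1/t\big)^{2s/(2s+1)}dt<\infty .
\end{equation}
\end{theorem}

For instance, a zero of order $d$ is compatible with \eqref{lor} exactly when $d<2s$. The next result shows that the second value of $\vartheta$ is sharp too. It also shows that, for such zeros, $\hat f$ keeps the optimal exponent beyond the threshold.

\begin{theorem}\label{th3}
Let $M=\infty$ and $g(x)\asymp|x-x_0|^d$ on $[0,1]$, with $x_0\in[0,1]$ and $d>0$. Suppose that $s_d=s-\frac1p+\frac1{2+2d}>0$, and set
$$\nu_d=\min\Big\{\frac s{2s+1},\ \frac{s_d}{1+2(s-1/p)_+}\Big\}.$$
Then, for some $c>0$ and all large $n$,
$$c\,n^{-2\nu_d}\le\Rn\le\sup_{f\in\F}\E\|\hat f-f\|_2^2\le n^{-2\nu_d+o(1)} .$$
Moreover $\nu_d<s/(2s+1)$ if and only if $1/(1+d)<\vartheta$.
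\end{theorem}

\section{Discussion}

The proof of Corollary \ref{cor} identifies the least favourable priors. At level $j$ they are Gaussian, and the Bayes rule multiplies a coefficient located at $x$ by $(1-\sqrt{\lambda_jg(x)})_+$, where $\lambda_j$ is the minimizer in the formula. More detail is therefore kept, on the warped scale, where the design is sparse.

When $s>1/2$, the proofs use only $T=\mathrm{id}$, and the theorems remain true if \eqref{crit} is minimized under the constraint $m=1$. The procedure then compares $n^{o(1)}$ shrinkage rules, all applied to the ordered responses as if they were equispaced, in the manner of Cai and Brown \cite{CB}. When $s\le1/2$, the set of warps needed is of superpolynomial size, and we do not provide a fast algorithm. Our results are asymptotic for a fixed $g$, and the tuning sequences were not chosen for numerical performance. Finally, the sufficiency in Theorem \ref{th2}(ii) is proved with an estimator that knows $g$, $s$ and $R$. We do not claim adaptation for the borderline designs which satisfy \eqref{lor} but not the assumption of Theorem \ref{th1}.

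\section{Appendix}

By scaling we take $\sigma=1$. The letters $C,c$ denote positive constants. They, and all $o(\cdot)$ terms, are uniform over $f\in\F$, and $n$ is large. Dependence on auxiliary parameters is shown by subscripts. Put
$$\gamma=\frac1{2s+1},\qquad\nu=s\gamma,\qquad j^*=\lfloor\gamma\log_2n\rfloor,\qquad\mathcal W_K=\{j:|j-j^*|<K\},$$
so that $2^{j^*}/n\asymp n^{-2\nu}$. Let $\omega_L$ equal $\omega(I)/|I|$ on each $I\in\mathcal D_L$. Then $\|\omega-\omega_L\|_1\to0$ as $L\to\infty$. Call $(j,k)$ \emph{$L$-interior} if the support of $\psi_{jk}$ lies in the interval of $\mathcal D_L$ containing $k2^{-j}$. At each level, at most $C2^L$ indices are not $L$-interior. For a random function $F$ we write $\tn F_z=(\E\|F\|_z^z)^{1/z}$.

Let $h_j=\sum_k\beta_{jk}\psi_{jk}$ and $P_jh=\sum_{l<j}h_l$. We use the following standard facts (see \cite{HKPT}), valid for $1\le z\le\infty$ and $l\le r$:
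\begin{equation}\label{wav}
\|h_j\|_z\asymp2^{j(1/2-1/z)}\|(\beta_{jk})_k\|_{\ell_z},\qquad\|h_j\|_z\le C\|h\|_z,\qquad\|h_j^{(l)}\|_z\le C2^{jl}\|h_j\|_z .
\end{equation}
In particular, if $\|h_j\|_z\le C2^{-jb}$ for all $j$, and $0<b<l\le r$, then
\begin{equation}\label{jack}
\|h-P_jh\|_z\le C2^{-jb},\qquad\|(P_jh)^{(l)}\|_z\le C2^{j(l-b)} .
\end{equation}

We begin with the univariate Bayes rules. For $Z\sim N(0,1)$, let $\rr_\pi(t,\tau)=\E(\delta_\pi(t+\tau Z)-t)^2$.

\begin{lem}\label{bayes}
(i) The map $\bb$ is concave and weakly continuous. For $p<\infty$, the map $x\mapsto\bb_p(x^{1/p})$ is concave.

(ii) For each $\pi=\pi^l$, the function $\delta_\pi(y)-y$ is bounded, and $\rr_\pi$ is bounded and Lipschitz on $\mathbb R\times[1/2,2]$.

(iii) For every $\eps>0$ there is $l_\eps$ such that
$$\min_{l\le l_\eps}\int\rr_{\pi^l}(t,1)\,d\mu(t)\le\bb(\mu)+\eps\qquad\text{whenever }\int|t|\,d\mu\le1/\eps .$$
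\end{lem}

\noindent\textbf{Proof of Lemma \ref{bayes}.}
Let $\varphi$ be the standard normal density, $\varphi_\mu=\varphi*\mu$ and $\chi_\mu=\varphi_\mu'/\varphi_\mu$. Since $\chi_\mu(t+Z)=-\E(Z\mid t+Z)$ for $t\sim\mu$, we have the classical identities $\delta_\mu(y)=y+\chi_\mu(y)$ and
$$\bb(\mu)=1-\int\chi_\mu^2\varphi_\mu,\qquad\int\rr_\pi(t,1)\,d\mu-\bb(\mu)=\int(\chi_\pi-\chi_\mu)^2\varphi_\mu .$$

(i) The map $\bb$ is an infimum of linear functionals, and the constraint $\int|t|^pd\mu\le x$ is linear. This gives both concavity statements. Next, $\chi_\mu^2\varphi_\mu(y)\le\int(y-t)^2\varphi(y-t)\,d\mu(t)$. Both sides converge pointwise along weakly convergent sequences, and the right side has integral $1$. Continuity follows by generalized dominated convergence.

(ii) For $\pi=\mu*\mathrm{Lap}_\lambda$ we have $|\chi_\pi|\le\lambda$. It then suffices to differentiate under the integral sign in
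$$\rr_\pi(t,\tau)=\int(y-t+\chi_\pi(y))^2\,\tau^{-1}\varphi((y-t)/\tau)\,dy .$$

(iii) Fix $\mu$, and let $\mu_\lambda=\mu*\mathrm{Lap}_\lambda$. If $\zeta\sim\mathrm{Lap}_\lambda$, then
$$\E\varphi(y-\zeta)=\varphi(y)\,\E\big(e^{-\zeta^2/2}\cosh(y\zeta)\big)\ge c_\lambda\varphi(y),\qquad c_\lambda=\E e^{-\zeta^2/2}\to1\quad(\lambda\to\infty).$$
Hence $\int\chi_{\mu_\lambda}^2\varphi_\mu\le c_\lambda^{-1}(1-\bb(\mu_\lambda))\to\int\chi_\mu^2\varphi_\mu$. As $\chi_{\mu_\lambda}\to\chi_\mu$ pointwise, the convergence also holds in $\mathbb L_2(\varphi_\mu)$. For fixed $\lambda$, let rational finitely supported laws $\mu'$ tend weakly to $\mu$. Then $\chi_{\mu'*\mathrm{Lap}_\lambda}\to\chi_{\mu_\lambda}$ pointwise and boundedly. So the sets $\{\mu:\int\rr_{\pi^l}(t,1)d\mu<\bb(\mu)+\eps\}$ cover all laws. They are weakly open by (i) and (ii), and $\{\mu:\int|t|d\mu\le1/\eps\}$ is weakly compact. \qed

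\medskip
Let $V_n^K$ be defined as in \eqref{Vn}, with $v_j=0$ for $j\notin\mathcal W_K$. The lower bound follows the minimax Bayes method of \cite{Pin,DJ}.

\begin{lem}\label{low}
For every $g$ positive almost everywhere and every $K\ge1$, we have $\Rn\ge V_n^K-o(n^{-2\nu})$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{low}.}
Fix $\eps>0$ and then $L$ with $\|\omega-\omega_L\|_1\le\eps$. Let $(v_j)_{j\in\mathcal W_K}$ be admissible. All estimates below are uniform in $(v_j)$. For $I\in\mathcal D_L$ put $v_{jI}=|I|^{-1/p}\|v_j\one_I\|_p\le C_{K,L}$. By Jensen's inequality, or by monotonicity if $p=\infty$,
$$\int\bb_p(v_j)\,\omega\le\sum_I\omega(I)\,\bb_p(v_{jI})+\eps .$$
Take a law which is within $\eps$ of the supremum defining $\bb_p(v_{jI})$. Let $\mu_{jI}$ be its image under clipping to $[-A,A]$ followed by multiplication by $1-1/A$. The map $\bb$ is uniformly continuous on the compact set of laws with first absolute moment at most $C_{K,L}$. We can therefore fix $A=A(K,L,\eps)>1$ such that $\bb(\mu_{jI})\ge\bb_p(v_{jI})-2\eps$.

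Draw $h=n^{-1/2}\sum_{j\in\mathcal W_K}\sum_kt_{jk}\psi_{jk}$, with independent $t_{jk}\sim\mu_{jI}$ for $k2^{-j}\in I$. Then $\|h\|_\infty\le C_1n^{-\nu}\le M$, where $C_1=C_1(K,A)$. By Chebyshev's inequality, or trivially if $p=\infty$,
$$2^{-j/p}\|(t_{jk})_k\|_{\ell_p}\le(1-1/A)\|v_j\|_p+o_\p(1).$$
Hence $\|h\|_{spq}\le R$ with probability tending to one. Clipping an estimator $\hat h$ at $\pm C_1n^{-\nu}$ reduces its error for every $h$ in the support of the prior. After clipping, $(\hat h-h)^2\le4C_1^2n^{-2\nu}$. Choose $L'\ge L$ with $4C_1^2\|\omega-\omega_{L'}\|_1\le\eps$. With the expectation now including the prior, we obtain
$$\Rn\ge\inf_{\hat h}\E\int(\hat h-h)^2\omega_{L'}-(\eps+o(1))n^{-2\nu}.$$
By Bessel's inequality on each interval of $\mathcal D_{L'}$, the integral is at least
$$\sum\omega_{L'}(k2^{-j})\,\langle\hat h-h,\psi_{jk}\rangle^2,$$
the sum being over the $L'$-interior indices with $j\in\mathcal W_K$.

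To bound one term, reveal all the other coefficients. Given these and the design, a sufficient statistic for $t_{jk}$ has law $N(t_{jk},1/\Gamma)$, where $\Gamma=n^{-1}\sum_i\psi_{jk}^2(G(X_i))$. This variable has mean $1$ and variance at most $C2^j/n=o(1)$. The conditional Bayes risk is $\Gamma^{-1}$ times the value of $\bb$ at the dilation of $\mu_{jI}$ by $\sqrt\Gamma$. By uniform continuity,
$$\E\langle\hat h-h,\psi_{jk}\rangle^2\ge n^{-1}(\bb(\mu_{jI})-o(1)).$$
Summing gives $\Rn\ge n^{-1}\sum_j2^j\int\bb_p(v_j)\omega-(C_K\eps+o(1))n^{-2\nu}$, and $\eps$ is arbitrary. \qed

\medskip
We turn to upper bounds. In Lemmas \ref{design}--\ref{oracle} we assume that $\rho\in(2,\infty)$, $a>0$ and $\alpha\in(0,1/2]$ satisfy
\begin{equation}\label{ass}
\int\omega^{1+a}<\infty,\qquad\rho^*:=\frac\rho{\rho-2}<1+a,\qquad\|h_j\|_\rho\le C2^{-j\alpha}\ \text{ for all }j\text{ and }f\in\F .
\end{equation}
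The exponents $\rho^*$ and $\rho/2$ are conjugate. The use of H\"older's inequality to pass from a higher norm to the Lebesgue loss appears in \cite[Remark 4.7]{KR}. Put $\bar p=\min(p,\rho)$, so that $\|h_j\|_{\bar p}\le C2^{-js}$.

Let $U_{(i)}=G(X_{(i)})$ for $1\le i\le n$, extended by $U_{(i+n)}=U_{(i)}+1$. Set
$$S_i=(U_{(i-1)},U_{(i)}],\qquad\theta_i=h(U_{(i)}),\qquad Q(t)=U_{(\lceil nt\rceil)},\qquad\Theta=h\circ Q .$$
Let $\bar h$ equal $\theta_i$ on $S_i$, and let $W$ equal $n\Delta_i=n\omega(S_i)$ on $\mathcal C_i$. Note that $\int_0^1W=1$.

\begin{lem}\label{design}
(i) Let $\mathbf t$ be uniform on $(0,1]$ and independent of the design. Then $U=Q(\mathbf t)$ is uniform and independent of $\zeta(x)=Q(\mathbf t+x)-Q(\mathbf t)$. Moreover, for $1\le z<\infty$, $2^j\le n$ and $|x|\le C2^{-j}$,
$$(\E|\zeta(x)-x|^z)^{1/z}\le C(n2^j)^{-1/2}.$$
(ii) If $0<b<1$ and $\|h_l\|_z\le C2^{-lb}$ for all $l$, then $\tn{\Theta(\cdot+x)-\Theta}_z\le C2^{-jb}$ for the same $z,j,x$.

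\noindent(iii) We have $\tn{\bar h-h}_\rho\le Cn^{-\alpha}$ and $\tn W_{1+a}\le C$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{design}.}
(i) The index $\iota=\lceil n\mathbf t\rceil$ may be realized as the rank of $X_1$, and it is independent of $\iota-n\mathbf t$. Then $U=G(X_1)$. Modulo $1$, the differences $G(X_i)-U$, $i\ge2$, are independent uniform variables, independent of $U$. The integer $l=\lceil n\mathbf t+nx\rceil-\iota$ depends only on $\iota-n\mathbf t$, and $|l-nx|\le1$. This proves independence. Given $l\in\{1,\dots,n-1\}$, the variable $\zeta(x)$ is Beta$(l,n-l)$, so that its $\mathbb L_z$ distance to $l/n$ is at most $C\sqrt l/n$. Other values of $l$ follow by symmetry and periodicity.

(ii) By \eqref{jack},
\begin{equation}\label{mod}
\|h(\cdot+y)-h\|_z\le C2^{-jb}(1+2^j|y|)\qquad(y\in\mathbb R).
\end{equation}
Apply this conditionally on $y=\zeta(x)$, and use (i).

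(iii) We have $\bar h(u)=h(u+\zeta_u)$, where the distance $\zeta_u$ to the next design point is Beta$(1,n)$ for every $u$. Fubini's theorem and \eqref{mod} with $(z,b,j)=(\rho,\alpha,J)$ give the first bound. By H\"older's inequality, $\int W^{1+a}\le\sum_i(n|S_i|)^a\int_{S_i}\omega^{1+a}$. The length of the spacing containing a fixed $u$ is the sum of two Beta$(1,n)$ variables. So the expectation is at most $C\int\omega^{1+a}$. \qed

\medskip
In the next three lemmas, $T\in\bigcup_m\mathcal T_m$ may depend on the design, but $T=\mathrm{id}$ if $s\ge1$. Put $H=\Theta\circ T^{-1}$ and $\beta^T_{jk}=\langle H,\psi_{jk}\rangle$. Given the design,
\begin{equation}\label{noise}
\sqrt n(\hat\beta^T_{jk}-\beta^T_{jk})\sim N(0,\tau_{jk}^2),\qquad\tau_{jk}^2=(1+\Lambda^{-1})\,n\sum_i\Big(\int_{T(\mathcal C_i)}\psi_{jk}\Big)^2\le4 .
\end{equation}
Composition with $T$ or $T^{-1}$ changes $\mathbb L_z$ norms by a factor of at most $2$.

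\begin{lem}\label{coef}
We have $\tn{H-P_JH}_\rho\le Cn^{-\alpha}$. For $0\le j<J$, the function $c_j=\sum_k2^{j/2}|\beta^T_{jk}|\one_{I_{jk}}$ satisfies $c_j\le A_j+B_j$, where $A_j,B_j\ge0$ and
$$\tn{A_j}_{\bar p}\le C2^{-js},\qquad\tn{B_j}_\rho\le Cn^{-\alpha}.$$
\end{lem}

\noindent\textbf{Proof of Lemma \ref{coef}.}
The kernel of $P_J$ reproduces constants, is bounded by $C2^J$, and vanishes at distances larger than $C2^{-J}$. Hence
$$|H-P_JH|(T(t))\le C2^J\int_{|x|\le C2^{-J}}|\Theta(t+x)-\Theta(t)|\,dx .$$
Minkowski's inequality and Lemma \ref{design}(ii) give the first claim. Since $\int\psi=0$, the same pointwise bound holds for $c_j(T(t))$, with $j$ in place of $J$. If $s<1$, this proves the second claim with $B_j=0$.

Let now $s\ge1$, so that $H=\Theta$. Put $F=P_jh$, and let $\Pi_u(x)$ be the Taylor polynomial of degree $r-1$ of $x\mapsto F(Q(u)+x)$ at $0$. The vanishing moments give
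$$c_j(u)\le C2^j\int_{|x|\le C2^{-j}}|\Theta(u+x)-\Pi_u(x)|\,dx .$$
We split $\Theta(u+x)-\Pi_u(x)$ into
$$(h-F)(Q(u+x))+\big[F(Q(u)+x)-\Pi_u(x)\big]+\big[F(Q(u+x))-F(Q(u)+x)\big].$$
Regard these terms as random functions of $u$, and use Lemma \ref{design}(i) and \eqref{jack}. The $\tn\cdot_{\bar p}$ norms of the first two are at most $\|h-F\|_{\bar p}$ and $|x|^r\|F^{(r)}\|_{\bar p}$, hence at most $C2^{-js}$. They make up $A_j$. By the independence of $U$ and $\zeta(x)$, the $\tn\cdot_\rho$ norm of the third is at most
$$\|F'\|_\rho(\E|\zeta(x)-x|^\rho)^{1/\rho}\le C2^{j(1/2-\alpha)}n^{-1/2}\le Cn^{-\alpha}.$$
It makes up $B_j$. \qed

\medskip
Set $\kappa=((2s+1)\bar p-\rho)/(2\rho)$ and
$$\epsilon_j=(2^j/n)^{1/2}=n^{-\nu}(2^jn^{-\gamma})^{1/2},\qquad\phi_j=\epsilon_j^{1-\bar p/\rho}2^{-js\bar p/\rho}=n^{-\nu}(2^jn^{-\gamma})^{-\kappa}.$$

\begin{lem}\label{soft}
Suppose that level $j\in[0,J)$ is soft thresholded at a deterministic $\lambda\ge0$. Then $E_j=\sum_k(\tilde\beta_{jk}-\beta^T_{jk})\psi_{jk}$ satisfies
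$$\tn{E_j}_\rho\le C\big\{(1+\lambda)\min(\epsilon_j,\phi_j)+\epsilon_je^{-c\lambda^2}+n^{-\alpha}\big\}.$$
\end{lem}

\noindent\textbf{Proof of Lemma \ref{soft}.}
Soft thresholding satisfies
\begin{equation}\label{st}
\big|\mathrm{sign}(t+z)(|t+z|-\lambda)_+-t\big|\le\min(|t|,2\lambda)+(|z|-\lambda)_+ .
\end{equation}
This is immediate for $|z|\le\lambda$, and the general case follows because the rule is $1$-Lipschitz. By \eqref{wav} and \eqref{noise},
$$\tn{E_j}_\rho\le C\tn{\min(c_j,2\lambda\epsilon_j)}_\rho+C\epsilon_je^{-c\lambda^2}.$$
Now $\min(c_j,2\lambda\epsilon_j)\le B_j+2(1+\lambda)\min(A_j,\epsilon_j)$ and $\min(A_j,\epsilon_j)^\rho\le A_j^{\bar p}\epsilon_j^{\rho-\bar p}$. Lemma \ref{coef} concludes. \qed

\medskip
The unshrunk level $-1$ contributes $O(n^{-1/2})$. Summing over levels, we get for the pilot
\begin{equation}\label{pilot}
\tn{\tilde H^{\xi_0}-\Theta}_\rho\le CJ^2\Big\{\max_{0\le j<J}\min(\epsilon_j,\phi_j)+n^{-\alpha}\Big\}.
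\end{equation}
For a random function $F$, define the seminorm $[F]$ by $[F]^2=\E\int_0^1W\,(F\circ T)^2$. H\"older's inequality and Lemma \ref{design}(iii) give
\begin{equation}\label{hold}
[F]\le C\tn F_\rho .
\end{equation}

\begin{lem}\label{oracle}
Let $\xi$ be a hyperparameter depending only on the design and on $f$ and $g$, with warp $T$ and with $m\le\bar m$ for a deterministic $\bar m$. Then
$$\big(\E\|\hat f-f\|_2^2\big)^{1/2}\le(1+o(1))[\tilde H^\xi-H]+C\Big\{\Lambda^2\sqrt{\bar m/n}+\Lambda^{-c}\tn{\tilde H^{\xi_0}-\Theta}_\rho+n^{-\alpha}\Big\}.$$
\end{lem}

\noindent\textbf{Proof of Lemma \ref{oracle}.}
Let $\hat\theta_i$ be the values in \eqref{est}. Then
$$\|\hat f-f\|_2\le\Big(\sum_i\Delta_i(\hat\theta_i-\theta_i)^2\Big)^{1/2}+\|\omega\|_{\rho^*}^{1/2}\|\bar h-h\|_\rho .$$
The last term is handled by Lemma \ref{design}(iii). By the inequalities of Jensen and H\"older, the indices $i\notin\mathcal I$ contribute to the expected sum at most
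$$\tn{W\one_{W>\Lambda}}_{\rho^*}\ \tn{\tilde H^{\xi_0}-\Theta}_\rho^2 .$$
The first factor is at most $C\Lambda^{-c}$, because $\rho^*<1+a$.

For $i\in\mathcal I$ we use the usual exponential moment argument for hold-out selection. Condition on the design and on $Y'$, and write $\E'$ for the conditional expectation. Let $(x,y)=\sum_{\mathcal I}\Delta_ix_iy_i$, $|x|^2=(x,x)$, $N=Y''-\theta$ and $e_{\xi'}=\theta^{\xi'}-\theta$. Let $\mathrm{pen}(\xi')$ be the penalty in \eqref{crit}. By the definition of $\hat\xi$,
$$(1-\Lambda^{-1})|e_{\hat\xi}|^2\le|e_\xi|^2+\mathrm{pen}(\xi)-2(N,e_\xi)+\Psi,$$
where
$$\Psi=\max_{\xi'}\big\{2(N,e_{\xi'})-\Lambda^{-1}|e_{\xi'}|^2-\mathrm{pen}(\xi')\big\}.$$
The variable $(N,e)$ is centred Gaussian with variance at most $2\Lambda^2|e|^2/n$. With $b=n/(4\Lambda^3)$ we therefore have $\E'\exp\{b(2(N,e)-\Lambda^{-1}|e|^2)\}\le1$.

There are at most $(J+1)(\ell+1)^{2+2\ell2^\ell}=n^{o(1)}$ choices of $(j_0,K,L,(\pi_{jI}))$. So at most $n^m$ hyperparameters have a given $m$, and
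$$\E'e^{b\Psi}\le\sum_{m\ge1}(ne^{-\Lambda/4})^m\le1 .$$
Hence $\E'\Psi\le0$. Finally $\E'(N,e_\xi)=0$, and $\E|e_\xi|^2\le[\tilde H^\xi-H]^2$ by Jensen's inequality on each $\mathcal C_i$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th1}.}

\emph{Step 1: exponents.} Choose $\rho$ with $\vartheta<2/\rho<a/(1+a)$. Then $\rho^*<1+a$. Since $\vartheta\ge2\gamma/p$ in both cases, we have $\rho<p(2s+1)$, and so $\kappa>0$.

We check that \eqref{ass} holds with some $\alpha\in(\nu,1/2]$. This is clear if $p\ge\rho$. Let $p<\rho$. If $M<\infty$, then $\|h_j\|_\infty\le C$, so that $\|h_j\|_\rho\le C2^{-jsp/\rho}$, and $sp/\rho>\nu$. If $M=\infty$, then \eqref{wav} gives $\|h_j\|_\rho\le C2^{-js'}$ with $s'=s-1/p+1/\rho$. For $s\ge1/p$ we have $s'\ge sp/\rho>\nu$. For $s<1/p$, the inequality $s'>\nu$ is equivalent to $2/\rho>\vartheta$.

\emph{Step 2: truncation of $V_n$ and lower bound.} The levels $j\le j^*-K$ contribute at most $C2^{-K}n^{-2\nu}$ to \eqref{Vn}. Let $\lambda=j-j^*\ge1$. Comparing the Bayes rule with soft thresholding, and using \eqref{st} and Jensen's inequality, we get
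$$\bb_p(v)\le C\lambda^2v^{2\bar p/\rho}+Ce^{-c\lambda^2}.$$
For an admissible sequence,
$$\int v_j^{2\bar p/\rho}\omega\le\|\omega\|_{\rho^*}\|v_j\|_{\bar p}^{2\bar p/\rho}\le C2^{-\lambda(1+2\kappa)} .$$
So level $j$ contributes at most $Cn^{-2\nu}(\lambda^22^{-2\kappa\lambda}+2^\lambda e^{-c\lambda^2})$. Therefore
$$V_n\le V_n^K+C2^{-cK}n^{-2\nu}.$$
This gives $V_n\le Cn^{-2\nu}$. Taking $v_j=1$ at one suitable level gives $V_n\ge cn^{-2\nu}$. Lemma \ref{low} now yields $\Rn\ge(1-o(1))V_n$.

It remains to bound the risk of $\hat f$ by $(1+o(1))V_n$. We construct a hyperparameter $\xi$ to be used in Lemma \ref{oracle}.

\emph{Step 3: choice of the warp.} Let $\Omega_n$ be the event on which $|U_{(0)}|\le\log^2n/n$ and
$$\Big|U_{(i')}-U_{(i)}-\frac{i'-i}n\Big|\le\frac{\sqrt{i'-i}\,\log^2n}n\qquad(0\le i<i'\le n).$$
Represent the uniform order statistics as normalized partial sums of $n+1$ exponential variables. Bernstein's inequality and a union bound then show that $\p(\Omega_n)\to1$.

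Let $\bar m=1$ if $s>1/2$, and $\bar m=\lceil n^{\gamma^2}\rceil$ if $s\le1/2$. Put $\eta=C\log^2n/\sqrt{n\bar m}$, with $C$ large. In the first case $\gamma<1/2$, and in the second $2\gamma-1<\gamma^2<\gamma$. In both cases,
\begin{equation}\label{key}
\eta=o(n^{-\gamma})\qquad\text{and}\qquad\Lambda^4\bar m/n=o(n^{-2\nu}).
\end{equation}
Outside $\Omega_n$, take $m=1$ and $T=\mathrm{id}$. On $\Omega_n$, take $m=\bar m$, and let $T(l/m)$ be the point of $n^{-1}\mathbb Z$ nearest to $Q(l/m)-Q(0)$. The slopes of $T$ are then $1+O(\log^2n\sqrt{m/n})=1+o(1)$, so that $T\in\mathcal T_m$. On each $[l/m,(l+1)/m]$, both $Q(t)-t$ and $T(t)-t$ oscillate by $O(\log^2n/\sqrt{nm})$. The lengths $|S_i|$ are $O(\log^2n/n)$. Hence, on $\Omega_n$,
\begin{equation}\label{close}
|T(t)-u|\le\eta\qquad\text{for all }i,\ t\in\mathcal C_i,\ u\in S_i .
\end{equation}

Fix $K\ge1$. We claim that, for $j\in\mathcal W_K$,
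\begin{equation}\label{align}
\max_k|\tau_{jk}-1|=o(1)\ \text{ uniformly on }\Omega_n,\qquad\E\Big(\one_{\Omega_n}2^{-j}\sum_k\sqrt n\,|\beta^T_{jk}-\beta_{jk}|\Big)=o(1).
\end{equation}
For the first claim, note that $n|T(\mathcal C_i)|=1+o(1)$ uniformly. Also, replacing $\psi_{jk}$ by its averages on the intervals $T(\mathcal C_i)$ changes it by at most $C\|\psi_{jk}'\|_2/n=o(1)$ in $\mathbb L_2$. The claim follows from \eqref{noise}.

For the second claim, let $b=s$ if $s<1$, and take any $b\in(2\nu,1)$ otherwise. Then $\eta^b=o(n^{-\nu})$. Let $F=P_lh$ with $2^{-l}\asymp\eta$. By \eqref{close}, on $\Omega_n$,
$$|F(Q(T^{-1}u))-F(u)|\le\int_{u-\eta}^{u+\eta}|F'| .$$
Moreover $\E\|(h-F)\circ Q\circ T^{-1}\|_1\le2\|h-F\|_1$. So, by \eqref{jack},
$$\E\big(\one_{\Omega_n}\|H-h\|_1\big)\le3\|h-F\|_1+2\eta\|F'\|_1\le C\eta^b=o(n^{-\nu}).$$
By \eqref{wav}, the average in \eqref{align} is at most $C\sqrt n\,2^{-j/2}\|H-h\|_1\le C_Kn^\nu\|H-h\|_1$. This proves the claim.

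\emph{Step 4: choice of the priors.} We apply locally the compound decision argument of Robbins \cite{Rob}, which is used level by level in \cite{Zha}. Fix $\eps\in(0,1)$ and $L$, and take $j_0=j^*$. For $j\in\mathcal W_K$ and $I\in\mathcal D_L$, let $\mu_{jI}$ be the empirical distribution of $\{\sqrt n\beta_{jk}:k2^{-j}\in I\}$. If $\int|t|d\mu_{jI}\le1/\eps$, choose $\pi_{jI}$ by Lemma \ref{bayes}(iii). Otherwise take $\pi_{jI}=\pi^0$, whose risk is $1$. For large $n$, this defines a hyperparameter $\xi$.

Since $2^{-j}\sum_k\sqrt n|\beta_{jk}|\le C_K$, the intervals of the second kind have total length at most $C_K\eps$ at each level. By H\"older's inequality, their $\omega$-measure is at most $C_K\eps^{2/\rho}$. The step functions $v_j=\sum_I\|t\|_{\mathbb L_p(\mu_{jI})}\one_I$ form an admissible sequence, because $\|h\|_{spq}\le R$. Consequently
\begin{equation}\label{comp}
\Sigma_n:=\frac1n\sum_{j\in\mathcal W_K}2^j\sum_I\omega(I)\int\rr_{\pi_{jI}}(t,1)\,d\mu_{jI}(t)\le V_n+C_K\eps^{2/\rho}n^{-2\nu}.
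\end{equation}

\emph{Step 5: the risk of $\xi$.} Put $e_{jk}=\tilde\beta_{jk}-\beta^T_{jk}$ and $D=\sum_{j\in\mathcal W_K}\sum_ke_{jk}\psi_{jk}$. By \eqref{hold} and Lemmas \ref{coef} and \ref{soft},
\begin{align}
[\tilde H^\xi-H-D]&\le Cn^{-\nu}\sum_{\lambda\ge K}\big(2^{-\lambda/2}+\lambda2^{-\kappa\lambda}+2^{\lambda/2}e^{-c\lambda^2}\big)+CJn^{-\alpha}\notag\\
&\le(C2^{-cK}+o(1))\,n^{-\nu}.\label{rest}
\end{align}

Let $\E_X$ denote expectation given the design, and set $\Phi(u)=\E_XD(u)^2$. Only the priors $\pi^0,\dots,\pi^{l_\eps}$ are used. So Lemma \ref{bayes}(ii) and \eqref{noise} give $\E_Xe_{jk}^2\le C_\eps/n$ for $j\in\mathcal W_K$. At any point, a bounded number of wavelets of each level are nonzero. Therefore
\begin{equation}\label{Phi}
\|\Phi\|_\infty\le C_{K,\eps}n^{-2\nu},\qquad\|\Phi'\|_\infty\le C_{K,\eps}n^{\gamma-2\nu},
\end{equation}
with constants that do not depend on $L$.

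We have $[D]^2=\E\int W\,\Phi\circ T$. Since $\int W=1$, the complement of $\Omega_n$ contributes $o(n^{-2\nu})$. On $\Omega_n$, by \eqref{close}, \eqref{Phi} and \eqref{key},
\begin{align*}
\int W\,\Phi\circ T=\sum_i\omega(S_i)\,n\!\int_{\mathcal C_i}\Phi\circ T&\le\int\omega\Phi+\eta\|\Phi'\|_\infty\\
&\le\int\omega_L\Phi+\big(C_{K,\eps}\|\omega-\omega_L\|_1+o(1)\big)n^{-2\nu}.
\end{align*}
In $\mathbb L_2(\omega_L)$, an $L$-interior wavelet is orthogonal to every other wavelet. The sum $D$ contains at most $C_{K,L}$ wavelets which are not $L$-interior, and $\omega_L\le2^L$. Thus
$$\int\omega_L\Phi\le\frac1n\sum_{j\in\mathcal W_K}\sum_I\frac{\omega(I)}{|I|}\sum_{k:\,k2^{-j}\in I}\rr_{\pi_{jI}}(\sqrt n\beta^T_{jk},\tau_{jk})+\frac{C_{K,L,\eps}}n .$$
By \eqref{align} and the Lipschitz property in Lemma \ref{bayes}(ii), the expectation of the right side over $\Omega_n$ is at most $\Sigma_n+o(n^{-2\nu})$. With \eqref{comp}, we obtain
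\begin{equation}\label{main}
[D]^2\le V_n+\big(C_K\eps^{2/\rho}+C_{K,\eps}\|\omega-\omega_L\|_1+o(1)\big)n^{-2\nu}.
\end{equation}

\emph{Step 6: conclusion.} Since $\kappa>0$, we have $\min(\epsilon_j,\phi_j)\le n^{-\nu}$ for all $j$. By \eqref{pilot}, \eqref{key}, $\alpha>\nu$ and $J^2\Lambda^{-c}\to0$, the term in braces in Lemma \ref{oracle} is $o(n^{-\nu})$. Insert \eqref{rest} and \eqref{main} in that lemma. Letting $n\to\infty$, $L\to\infty$, $\eps\to0$ and $K\to\infty$, in this order, gives $\sup_\F\E\|\hat f-f\|_2^2\le(1+o(1))V_n$. \qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor}.}
In both cases the assumption of Theorem \ref{th1} holds. We have $\bb_2(v)=v^2/(1+v^2)$: the linear rule gives the upper bound and the Gaussian prior attains it. As $q=\infty$, the levels separate. With $x_j=nR^22^{-j(2s+1)}$,
$$V_n=\sum_{j\ge0}\frac{2^j}n\sup\Big\{\int\frac{\omega z}{1+z}:\ z\ge0,\ \int z\le x_j\Big\}.$$
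For $\lambda>0$ we have $\omega z/(1+z)-\lambda z\le(\sqrt\omega-\sqrt\lambda)_+^2$, with equality at $z_\lambda=(\sqrt{\omega/\lambda}-1)_+$. The integral $\int z_\lambda$ decreases continuously from $\infty$ to $0$, so it equals $x_j$ for some $\lambda$. The supremum is therefore $\min_\lambda\{\lambda x_j+\int(\sqrt\omega-\sqrt\lambda)_+^2\}$. The substitution $u=G(x)$ gives the formula. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th2}.}
(i) Let $A$ be a set with $|A|>0$. Take $v_j=\one_A$ at the largest $j$ such that $2^{j(s+1/2)}|A|^{1/p}\le R\sqrt n$, and $v_j=0$ at the other levels. This level lies in $\mathcal W_K$ for some $K$ depending on $A$ but not on $n$. Lemma \ref{low} gives
\begin{equation}\label{set}
\liminf n^{2\nu}\Rn\ge c\,\omega(A)|A|^{-2\gamma/p},
\end{equation}
with $c$ independent of $A$. If the left side is finite, the choice $A=\{\omega>t\}$ gives $|\{\omega>t\}|\le Ct^{-1/(1-2\gamma/p)}$. Then $\int\omega^{1+a}<\infty$ whenever $a/(1+a)<2\gamma/p$.

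(ii) Keep the notation $x_j$, so that $2^j/n=R^{2\gamma}n^{-2\nu}x_j^{-\gamma}$. For an integrable $w\ge0$ on $[0,1]$, consider the concave function
$$N_w(x)=\sup_{|A|\le x}\int_Aw=\int_0^\infty\min(x,|\{w>t\}|)\,dt .$$
By Fubini's theorem,
$$\mathcal N(w):=\int_0^\infty x^{-\gamma-1}N_w(x)\,dx=\frac1{\gamma(1-\gamma)}\int_0^\infty|\{w>t\}|^{1-\gamma}dt .$$
This is a norm of the Lorentz space $\mathbb L_{1/(1-\gamma),1}$, and \eqref{lor} says that $\mathcal N(\omega)<\infty$. The sequence $v_j=\one_{A_j}$ is admissible if $|A_j|\le x_j$. Hence
$$V_n^K\ge cn^{-2\nu}\sum_{j\in\mathcal W_K}x_j^{-\gamma}N_\omega(x_j).$$
Using Lemma \ref{low} and letting $K\to\infty$, we get $\liminf n^{2\nu}\Rn\ge c\,\mathcal N(\omega)$. This proves necessity.

Conversely, suppose that $\mathcal N(\omega)<\infty$. By interpolation, the Hardy--Littlewood maximal operator $\mathcal M$ is bounded on the periodic Lorentz space. Rubio de Francia's series $w=\sum_{l\ge0}(2\|\mathcal M\|)^{-l}\mathcal M^l\omega$ satisfies $w\ge\omega$, $\mathcal N(w)<\infty$ and $\mathcal Mw\le Cw$. So $w$ is a Muckenhoupt $A_1$ weight on $\mathbb R$, and in particular an $A_2$ weight.

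For an $A_2$ weight, the squared $\mathbb L_2(\mathbb R,w)$ norm of a wavelet series with coefficients $e_{jk}$ is equivalent to $\sum e_{jk}^2w_{jk}$, where $w_{jk}=2^j\int_{I_{jk}}w$ (see \cite{GM}). On $[0,1]$, a periodized series is the sum of a bounded number of integer translates of a series on the line. Hence
$$\int_0^1\Big(\sum_{j\ge0}\sum_ke_{jk}\psi_{jk}\Big)^2\omega\le C\sum_{j\ge0}\sum_ke_{jk}^2w_{jk}.$$
The class $\F$ is uniformly bounded, so the unbiased estimator $n^{-1}\sum_iY_i\psi_{jk}(G(X_i))$ of $\beta_{jk}$ has variance at most $C/n$. Use it if $j=-1$ or $w_{jk}>N_w(x_j)/x_j$, and use $0$ otherwise. As $N_w(x)/x$ is nonincreasing, the union of the retained $I_{jk}$ at level $j$ has length less than $x_j$. In particular, finitely many coefficients are retained. Level $j\ge0$ contributes at most
$$C\frac{2^j}nN_w(x_j)+C\frac{N_w(x_j)}{x_j}R^22^{-2js}\le Cn^{-2\nu}x_j^{-\gamma}N_w(x_j).$$
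The risk is therefore at most $C/n+Cn^{-2\nu}\mathcal N(w)$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th3}.}
For $\rho>2$ let $s'=s-1/p+1/\rho$ and $\nu'=s'/(1+2(s-1/p)_+)$. A direct computation shows that $\nu'-\nu$ has the sign of $2/\rho-\vartheta$. The choice $\rho=2+2d$ gives the last assertion of the theorem.

\emph{Lower bound.} By \eqref{set}, $\Rn\ge cn^{-2\nu}$. We have $\omega(u)\asymp|u-G(x_0)|^{-d/(1+d)}$. Take $2^j\asymp n^{1/(1+2(s-1/p)_+)}$, and a wavelet $\psi_{jk}$ supported in $[0,1]$ within distance $C2^{-j}$ of $G(x_0)$. The functions $0$ and $h=R2^{-j(s+1/2-1/p)}\psi_{jk}$ belong to the ball, and $\int h^2\omega\ge c2^{-2js_d}$. If $s\ge1/p$, the Kullback divergence $n\|h\|_2^2/2$ between the two laws is bounded. If $s<1/p$, then with probability bounded below no $G(X_i)$ falls in the support of $h$. In both cases Le Cam's two point bound gives $\Rn\ge c2^{-2js_d}$.

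\emph{Upper bound.} We have $\int g^{-a}<\infty$ for all $a<1/d$. If $1/(1+d)>\vartheta$, Theorem \ref{th1} applies. Otherwise take $\rho>2+2d$, close enough to $2+2d$ that $s'>0$. Then $2/\rho<\vartheta<2/p$, so that $\bar p=p$ and $\nu'<\nu$. Condition \eqref{ass} holds with $2/(\rho-2)<a<1/d$ and $\alpha=\min(s',1/2)\ge\nu'$.

For $T=\mathrm{id}$, Lemmas \ref{coef} and \ref{soft} use the pair $(s,\bar p)$ only through the bound $\|h_j\|_{\bar p}\le C2^{-js}$. They therefore hold with $(s',\rho)$ as well, and the minimum in \eqref{pilot} may be replaced by $\min(\epsilon_j,\phi_j,2^{-js'})$. We bound this minimum in three cases.
\begin{itemize}
\item If $\kappa\ge0$, it is at most $n^{-\nu}$.
\item If $\kappa<0$ and $s\le1/p$, then $\phi_j$ increases with $j$, and $\phi_j\le n^{-sp/\rho}\le n^{-s'}=n^{-\nu'}$.
\item If $\kappa<0$ and $s>1/p$, then $\phi_j$ increases, $2^{-js'}$ decreases, and both equal $n^{-\nu'}$ at $2^j=n^{1/(1+2(s-1/p))}$.
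\end{itemize}
Lemma \ref{oracle} with $\xi=\xi_0$, together with \eqref{hold}, gives $\E\|\hat f-f\|_2^2\le CJ^4n^{-2\nu'}$. It remains to let $\rho$ decrease to $2+2d$. \qed

\end{document}
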